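# EXACT FORM, CONSISTENCY AND LIMIT THEORY OF THE FIRST GOOD–GASKINS DENSITY ESTIMATOR FROM RIGHT-CENSORED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: Maximum penalized likelihood; Exponential spline; Random censorship; Universal consistency; Asymptotic normality; Kaplan–Meier estimator.*

## ABSTRACT

The first maximum penalized likelihood estimator (MPLE) of Good and Gaskins, with penalty weight $\alpha$, is studied for $n$ right-censored lifetimes. It exists if and only if some observation is uncensored. It is then unique, and its square root is an exponential spline whose rate drops at each censored value.

Under random censorship, for every density and every censoring law that permits uncensored observations, the MPLE is consistent in $L^1$, weighted by the censoring survival function, if and only if $n\alpha\to\infty$ and $\alpha/n\to0$.

Two further results assume finite Fisher information, a finite mean, smoothness and positivity conditions on an initial interval, and a slightly narrower range of $\alpha$. If $\alpha/n^{3/5}$ has a finite limit, the MPLE is asymptotically normal inside that interval, with explicit bias and variance. If the observed times are bounded, then, apart from two degenerate cases, its survival function is within $o_P(n^{-1/2})$ of the Kaplan–Meier estimator on a smaller initial interval if and only if $\alpha\to\infty$ and $\alpha/\sqrt n\to0$.

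## 1. INTRODUCTION

Good and Gaskins (1971) proposed to estimate a density by maximizing the log likelihood of $g$ less the penalty $\alpha\int (g')^2/g$. For complete samples, De Montricher, Tapia, and Thompson (1975) showed that the maximizer is unique and is given by an exponential spline. Klonias (1982) obtained strong consistency with rates, taking $\alpha\to\infty$ and $\alpha/n\to0$. Eggermont and LaRiccia (1999) compared the estimator pointwise with two-sided exponential kernel estimators and deduced $L^1$ results like those for kernel estimators, including optimal rates.

Lubecke and Padgett (1984) carried the method over to right-censored samples. Their Theorems 4.3 and 4.4 assert existence, uniqueness and a spline form, and they left the statistical properties open. A revision appeared as Lubecke and Padgett (1985). We could not consult its text, but recall that it describes the solution by an integral equation. The corrections in Section 3 refer to the June 1984 report only.

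Limit theory is available for other penalized estimators under censoring. Hao, Lin, and Zhao (2020), for example, treat smoothing splines for the log hazard. We know of no such theory for the censored Good–Gaskins estimator. The difficulty is that its differential equation has a random coefficient which depends on the entire solution.

Section 3 gives the exact condition for existence, the exact form of the MPLE, and a finite-sample comparison with the Kaplan–Meier estimator. Section 4 gives a necessary and sufficient condition for consistency, with no assumption on the density. Section 5 gives, under regularity conditions, the limiting distribution and the conditions for equivalence with the Kaplan–Meier estimator. To our knowledge, the necessity statements and the limiting distribution are new for complete samples as well.

## 2. NOTATION AND BASIC DEFINITIONS

The data are $(x_i,d_i)$, $i=1,\dots,n$, with $x_i>0$. We call $x_i$ a *death* if $d_i=1$ and a *loss* if $d_i=0$. Let $P_n$ be the empirical law of the pairs, and put
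$$N=\frac1n\sum d_i\delta_{x_i},\qquad N^c=\frac1n\sum(1-d_i)\delta_{x_i},\qquad Y(t)=\frac1n\#\{i:x_i>t\}.$$

For a density $g$ on $[0,\infty)$, let $S_g(t)=\int_t^\infty g$, $p_g(x,1)=g(x)$ and $p_g(x,0)=S_g(x)$. Call $g$ *admissible* if $\sqrt g\in H^1(0,\infty)$, and then write $I(g)=\int[(\sqrt g)']^2$. For $\alpha>0$, an MPLE is an admissible maximizer of
$$J(g)=P_n\ln p_g-h^2I(g),\qquad h=(4\alpha/n)^{1/2}.$$
This is problem (4.3) of Lubecke and Padgett (1984). The MPLE is denoted by $f=u^2$ with $u\ge0$, and
$$S=S_f,\qquad r=hu'/u,\qquad e=h^2(u')^2,\qquad \mathcal E=\int_0^\infty e=h^2I(f).$$
Derivatives with jumps are taken right-continuous. The supremum norm on $[0,t]$ is $\|\cdot\|_t$, and $C,c$ denote positive constants.

Section 3 needs no probability model. Sections 4 and 5 assume *random censorship*. The data are then independent copies of $X=\min(X^0,U)$ and $\Delta=1\{X^0\le U\}$. Here $X^0$ has density $f_0=w^2$, $w\ge0$, and distribution function $F_0=1-S_0$. The variable $U\in(0,\infty]$ is independent of $X^0$, and $G(t)=P(U>t)$. Complete samples and Type I censoring are included. We assume $\int f_0G>0$, so that a death eventually occurs, and put $Y_0=S_0G$.

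The law $P$ of $(X,\Delta)$ has density $p_{f_0}$ with respect to the measure $\nu$ which is $G(x)dx$ on $\{d=1\}$ and $P(U\in dx)$ on $\{d=0\}$. Every $p_g$ is a probability density with respect to $\nu$.

## 3. EXISTENCE, UNIQUENESS AND FORM OF THE MPLE

Let $t_1<\dots<t_k$ be the distinct observed times, with $D_j$ deaths and $L_j$ losses at $t_j$. Put $t_0=0$ and $t_{k+1}=\infty$.

**Theorem 3.1.** An MPLE exists if and only if there is at least one death. It is then unique. Its square root is the only positive continuous $u$ with $\int u^2=1$ and $u'(0)=0$ for which there are $\kappa_0,\dots,\kappa_k>0$ such that $u''=\kappa_j^2u$ on $(t_j,t_{j+1})$ and, for $j\ge1$,
$$u'(t_j+)-u'(t_j-)=-\frac{D_j}{4\alpha u(t_j)},\qquad \kappa_j^2-\kappa_{j-1}^2=-\frac{L_j}{4\alpha\int_{t_j}^\infty u^2}.\tag{3.1}$$

*Proof:* If there is no death, then $J<0$, while $J(\lambda e^{-\lambda t})\to0$ as $\lambda\to0$. So there is no maximizer.

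Suppose there is a death. Extend $J(u^2)$ to $\{u\in H^1:\int u^2\le1\}$ by using $S(t)=1-\int_0^tu^2$ as survival function. Since $u(x)^2\le2\|u'\|_{L^2}$, maximizing sequences are bounded in $H^1$. Weak convergence in $H^1$ implies locally uniform convergence, so the extension is weakly upper semicontinuous. It therefore has a maximizer $u$, and we may replace $u$ by $|u|$.

The maximum is finite, so $u>0$ at deaths and $S>0$ at losses. By the multiplier rule there is $\mu\ge0$, equal to zero if $\int u^2<1$, such that
$$-h^2u''+qu=N/u,\qquad u'(0)=0,\qquad q(t)=\mu+\int_{(t,\infty)}\frac{dN^c}{S}.\tag{3.2}$$
At a zero of $u$ we would also have $u'=0$. Uniqueness for $h^2u''=qu$ would then make $u$ vanish at the nearest death. Hence $u>0$ everywhere. Beyond $t_k$, the equation $h^2u''=\mu u$ has a positive square-integrable solution, so $\mu>0$ and $\int u^2=1$. Thus $u^2$ is an MPLE, and (3.2) gives (3.1) with $h^2\kappa_j^2=q(t_j)$.

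Conversely, let $u$ have the stated properties, and put $f=u^2$. Then $u$ is a decaying exponential beyond $t_k$, the ratio $u'/u$ is bounded, and (3.2) holds with $\mu=h^2\kappa_k^2$. Multiplying (3.2) by $u$ and integrating gives $q(0)=1-\mathcal E$, so
$$q(t)=1-\mathcal E-\int_{(0,t]}\frac{dN^c}S.\tag{3.3}$$

Let $g=\xi^2$ be admissible. Multiply (3.2) by $\xi^2/u$ and use Picone's identity $u'(\xi^2/u)'=(\xi')^2-(\xi'-\xi u'/u)^2$. This is done first for $\xi$ of bounded support and extends by continuity in $H^1$. With (3.3), the result is
$$P_n(p_g/p_f)+\mathcal E+h^2\int(\xi'-\xi u'/u)^2=1+h^2I(g).\tag{3.4}$$
Consequently
$$J(f)-J(g)=P_n\Big(\frac{p_g}{p_f}-1-\ln\frac{p_g}{p_f}\Big)+h^2\int u^2[(\xi/u)']^2,$$
which is positive unless $g=f$. ///

The existence statement of Lubecke and Padgett (1984) thus needs one uncensored observation. Their formula (4.10) has the same rate on every interval, so by (3.1) it is not the MPLE when there is a loss. The reason is that the derivative of $\int_x^\infty u^2$ in the direction $\eta$ is $2\int_x^\infty u\eta$, and not a multiple of $\eta(x)$.

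For complete samples, the bound $|r|\le1$ and equation (3.6) below are the tools of Eggermont and LaRiccia (1999).

**Lemma 3.2.** The function $q$ is nonincreasing and $0<q<1$. Moreover,
$$|r(t)|\le\min\Big\{1,\ q(s)^{1/2}+\frac h{t-s}\Big\}\quad(0\le s<t),\qquad hf\le2S,\tag{3.5}$$
$$-\tfrac12h^2f''+qf+e=N,\tag{3.6}$$
$$q(t)S(t)+\tfrac12h^2f'(t)+\int_t^\infty e=Y(t).\tag{3.7}$$

*Proof:* The claims about $q$ follow from (3.2) and (3.3). Between observations $hr'=q-r^2$, and $r$ jumps only downward. Also $r(0)=0$, and $r=-\sqrt\mu$ beyond $t_k$. The upper bounds on $r$ follow by comparison with the supersolutions $1$ and $q(s)^{1/2}+h/(t-s)$. If $r(t)<-q(t)^{1/2}$, then $r$ decreases from $t$ onward and cannot reach $-\sqrt\mu$. This proves the first part of (3.5).

It follows that $f(x)\ge f(t)e^{-2(x-t)/h}$ for $x>t$, whence $hf\le2S$. Multiplying (3.2) by $u$ gives (3.6). Integrating (3.6) over $(t,\infty)$ gives (3.7), since $\int_t^\infty qf=q(t)S(t)-N^c(t,\infty)$. ///

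Suppose that no death is tied with a loss, as holds almost surely under random censorship. Let $\tilde S$ and $\tilde G$ be the Kaplan–Meier estimators of the lifetime and censoring survival functions. Where $Y>0$ they satisfy
$$\tilde S\tilde G=Y,\qquad \tilde G(t)=1-\int_{(0,t]}dN^c/\tilde S,$$
which is the self-consistency equation of Efron (1967). The MPLE satisfies that equation up to the defect
$$B(t)=\int_0^te-\mathcal E\,[1-S(t)]-\tfrac12h^2f'(t).$$

**Proposition 3.3.** If no death is tied with a loss and $Y(t)>0$, then
$$q(t)+\mathcal E-\tilde G(t)=\tilde G(t)\int_{(0,t]}\frac BS\,d(1/\tilde G),\tag{3.8}$$
$$\|B\|_t\le\|S-\tilde S\|_t\le 2\|B\|_t/\tilde G(t).\tag{3.9}$$

*Proof:* Put $\Gamma=q+\mathcal E-\tilde G$ and $D=S-\tilde S$. By (3.7), $(q+\mathcal E)S=Y+B$. Together with (3.3), this gives
$$B=\tilde GD+S\Gamma,\qquad \Gamma(t)=-\int_{(0,t]}(D/S)\,d\tilde G.$$
Since $S$ decreases, the first inequality in (3.9) follows. At each loss, the jump of $\Gamma/\tilde G$ is
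$$\frac{\tilde G\,d\Gamma-\Gamma\,d\tilde G}{\tilde G\,\tilde G_-}=\frac BS\,d(1/\tilde G),$$
which proves (3.8). Hence $D(t)=B(t)/\tilde G(t)-S(t)\int_{(0,t]}(B/S)\,d(1/\tilde G)$, and the second inequality follows. ///

## 4. CONSISTENCY OF THE MPLE UNDER RANDOM CENSORSHIP

The next theorem is an analogue of the equivalence theorem of Devroye (1983) for kernel estimators. The use of a bounded transform of the likelihood ratio in a convex model follows Pfanzagl (1988) and van de Geer (1993).

**Theorem 4.1.** Let $f_0$ and $G$ be arbitrary, with $\int f_0G>0$, and let $\alpha=\alpha_n$ be nonrandom. The following are equivalent:

(i) $\alpha/n\to0$ and $n\alpha\to\infty$, that is, $h\to0$ and $nh\to\infty$;

(ii) $\int|f-f_0|G\to0$ almost surely;

(iii) $\int|f-f_0|G\to0$ in probability.

Under (i), $\mathcal E\to0$ almost surely. Also, (ii) holds for any data-dependent $\alpha$ satisfying (i) almost surely.

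*Proof:* Let $\Omega_n(\delta)$ be the supremum of $|(P_n-P)\psi|$ over functions $\psi(x,d)$ with $|\psi|\le2$ and Lipschitz constant in $x$ at most $\delta^2n$. Cover $[0,K]\times\{0,1\}$ by cells of length $1/(\delta n)$, and approximate $\psi$ by a constant on each. The Cauchy–Schwarz inequality gives
$$E\,\Omega_n(\delta)\le2\delta+2\{2(K\delta n+1)/n\}^{1/2}+4Y_0(K).$$
Changing one observation changes $\Omega_n$ by at most $4/n$. By the bounded differences inequality and the Borel–Cantelli lemma,
$$\lim_{\delta\to0}\limsup_n\Omega_n(\delta)=0\quad\text{almost surely.}\tag{4.1}$$

Assume (i). Let $g$ be a positive density with $\ln g$ Lipschitz. Such densities are admissible and are $L^1$ dense among all densities. Put $\psi=\max(1-p_g/p_f,-2)$. By (3.5), $\ln f$ and $\ln S$ have Lipschitz constant $2/h$, and $\ln S_g$ is Lipschitz as well. So $\psi$ has Lipschitz constant $O(1/h)=o(n)$, and $(P_n-P)\psi\to0$ by (4.1).

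By (3.4), $\mathcal E\le h^2I(g)+P_n\psi$. Since $\psi\le2\{(p_f/p_g)^{1/2}-1\}$,
$$P\psi\le\int\psi p_g\,d\nu+2\int|g-f_0|\le-\int(\sqrt{p_f}-\sqrt{p_g})^2d\nu+2\int|g-f_0|.$$
Therefore
$$\limsup\Big\{\mathcal E+\int(u-\sqrt g)^2G\Big\}\le2\int|g-f_0|.$$
Letting $g\to f_0$ gives (ii) and $\mathcal E\to0$. The argument is pathwise on the event (4.1), so $\alpha$ may depend on the data.

Clearly (ii) implies (iii). Assume (iii), and suppose first that $h$ is bounded away from zero along a subsequence. Pass to a further subsequence along which (ii) holds. Fix a sample point at which (ii) holds and $P_n\to P$ weakly. By (3.5) we may extract again, so that $h\to h_*\in(0,\infty]$ and $u\to u_*$ locally uniformly.

Then $u_*^2=f_0$ almost everywhere on $\{G>0\}$, so $u_*\not\equiv0$. By (3.5), $h_*<\infty$ and $u_*>0$ everywhere. Also $\int u_*^2\le1$. Hence $p_f$ converges locally uniformly to a positive continuous function which equals $p_{f_0}$ $\nu$-almost everywhere. For every admissible $g$ it follows that
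$$\liminf P_n(p_g/p_f)\ge\int p_g\,d\nu=1.$$
By (3.4) and lower semicontinuity, $\int(u_*')^2\le I(g)$. As $I(g)$ can be arbitrarily small, $u_*$ is a positive constant, which is impossible. Thus $h\to0$.

Suppose next that $nh\le C$ along a subsequence. Choose $s<t$ with $F_0(s)>0$ and $Y_0(t)>0$. With $\rho=q(s)^{1/2}+h/(t-s)$, relations (3.5) and (3.7) give $Y(t)\le q(s)+2\rho+\rho^2$. So there is $q_*>0$ such that $q(s)\ge q_*$ with probability tending to one.

Let $A_n$ be the set of $x\in[h,s-h]$ with no death in $[x-h,x+h]$. If $q(s)\ge q_*$ and $x\in A_n$, then (3.2) and (3.5) give
$$u(x+h)+u(x-h)-2u(x)=h^{-2}\int(h-|y-x|)_+\,q(y)u(y)\,dy\ge q_*u(x)/3.$$
The left side tends to zero in $L^2[h,s-h]$ in probability, because $u\to w$ in $L^2[0,s]$. Hence $E\int_{A_n}f_0\to0$. But Lebesgue's differentiation theorem and Fatou's lemma give
$$\liminf E\int_{A_n}f_0=\liminf\int_h^{s-h}f_0(x)\Big(1-\int_{x-h}^{x+h}f_0G\Big)^ndx\ge\int_0^sf_0e^{-2Cf_0}>0.$$
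This contradiction proves (i). ///

## 5. LIMITING DISTRIBUTION AND KAPLAN–MEIER EQUIVALENCE

From now on $\alpha$ is nonrandom. We use two standard facts (Gill, 1980). First, $N[0,t]-\int_0^tYf_0/S_0$ is a square-integrable martingale with predictable variation $n^{-1}\int_0^tYf_0/S_0$. Second, $\|\tilde G-G\|_t=O_P(n^{-1/2})$ if $Y_0(t)>0$.

We also use a form of an identity of Efron and Johnstone (1990). If $g$ is admissible, $S_g(t)>0$ and $v_g=(g/S_g)^{1/2}$, then
$$I_t(g):=\frac{g(0)^2}4+\int_0^tS_g(v_g')^2=\int_0^t[(\sqrt g)']^2+\frac{g(t)^2}{4S_g(t)}\le I(g).\tag{5.1}$$
The equality is checked by differentiation. The inequality follows from $g(t)=-2\int_t^\infty\sqrt g(\sqrt g)'$ and the Cauchy–Schwarz inequality.

For admissible $f_0$, put
$$\tau=\sup\{t:Y_0(t)>0\},\qquad I_*=\lim_{t\uparrow\tau}I_t(f_0),\qquad V_n=\inf_{K>0}\Big\{\frac{1+K}{nh}+Y_0(K)\Big\}.$$
Let $nh\to\infty$. If $X$ is bounded, then $V_n=O(1/(nh))$. If $EX^p<\infty$, then $Y_0(K)=o(K^{-p})$, so $V_n=o((nh)^{-p/(p+1)})$.

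**Lemma 5.1.** Let $f_0$ be admissible. For each $\delta>0$,
$$\mathcal E\le(I_*+\delta)h^2+O_P(V_n).$$
If $h\to0$ and $V_n=o(h^2)$, then $\mathcal E/h^2\to I_*$ in probability.

*Proof:* The infimum defining $V_n$ may be restricted to $K$ with $S_0(K)>0$. Fix such a $K$, and put $g=(f+f_0)/2$, $v_0=v_{f_0}$ and $\eta=v_g-v_0$. By (3.4),
$$\mathcal E\le h^2I(f_0)+P_n(1-p_{f_0}/p_f).$$
For observations with $x_i\le K$, use $1-1/x\le2\ln\{(1+x)/2\}$ with $x=p_f/p_{f_0}$. For the others, use $1-p_{f_0}/p_f\le1\le3+2\ln\{S_g(K)/S_0(K)\}$. This gives
$$\mathcal E\le h^2I(f_0)+3Y(K)+2\ell,$$
where $\ell$ is the mean log likelihood ratio of $g$ to $f_0$ for the data censored again at $K$. In terms of hazards,
$$\ell=\int_0^K\ln\frac{v_g^2}{v_0^2}\,dN-\int_0^KY(v_g^2-v_0^2)\le2\int_0^K\eta\,dZ-\int_0^KY\eta^2.$$
Here $dZ=1\{v_0>0\}\,dN/v_0-Yv_0\,dt$ defines a martingale with $d\langle Z\rangle\le n^{-1}Y\,dt$.

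Let $\zeta(s)=\int_{(s,K]}e^{-(t-s)/h}dZ(t)$. Since $Y$ decreases, the conditional mean of $\zeta(s)^2$, given the history up to $s$, is at most $hY(s)/(2n)$. Integration by parts gives
$$\int_0^K\eta\,dZ=\eta(0)\zeta(0)+\int_0^K\zeta\,(\eta'+\eta/h).$$
Hence, for $0<\delta<1/4$,
$$\ell\le\delta h^2\Big\{\eta(0)^2+\int_0^KS_0(\eta')^2\Big\}+R,$$
$$R=\frac{\zeta(0)^2}{\delta h^2}+\int_0^K\frac{\zeta^2}{\delta h^2S_0}+\int_0^K\frac{\zeta^2}{h^2Y},$$
with $0/0=0$. As $EY\le S_0$, we have $ER\le(1+K)/(\delta nh)$.

Now $S_0\le2S_g$, $\eta(0)^2\le g(0)+f_0(0)$, and $I$ is convex. So by (5.1) the quantity in braces is at most
$$2+4I(g)+2I(f_0)\le2+4I(f_0)+2I(f).$$
Thus
$$(1-4\delta)\mathcal E\le h^2\{(1+8\delta)I(f_0)+4\delta\}+3Y(K)+2R.$$
Choosing $K$ nearly optimal proves the upper bound with $I(f_0)$ in place of $I_*$.

If $S_0(\tau)=0$, then $I(f_0)=I_*$ by (5.1). Otherwise $U\le\tau$ almost surely, and $f_0$ may be altered beyond $\tau$ without changing the law of the data. If $f_0(\tau)>0$, continuation with constant hazard makes $I(f_0)=I_*$. If $f_0(\tau)=0$, a widely spread continuation makes $I(f_0)$ arbitrarily close to $I_*$. The upper bound follows.

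Under the last hypotheses $nh\to\infty$, so by Theorem 4.1, $u\to w$ in $L^2[0,t]$ almost surely for $t<\tau$. Along any subsequence on which $I(f)$ is bounded, this convergence is uniform, and weak in $H^1[0,t]$. By (5.1), $\liminf I(f)\ge I_t(f_0)$. Let $t\uparrow\tau$. ///

The remaining results use the following conditions.

**(A)** $f_0$ is admissible and $EX<\infty$.

**(B)** For some $T>0$ with $Y_0(T)>0$, the density $f_0$ is positive and twice continuously differentiable on $[0,T]$, and $G$ is Lipschitz there.

**(C)** $h\to0$ and $nh/\ln^2n\to\infty$.

Put
$$\epsilon_n=h+\Big(\frac{\ln n}{nh}\Big)^{1/2},\qquad\theta_n=h^2+\frac1{nh},\qquad\pi_n=h^2+V_n+\frac{\ln n}{nh}+n^{-1/2}.$$
Under (A) and (C), $\pi_n=h^2+o((nh)^{-1/2})$ and $\mathcal E=O_P(\pi_n)$.

We shall compare $f$ with a kernel estimator of variable bandwidth, in the spirit of Silverman (1984). Extend all functions and measures evenly to the line. For $\gamma\in[G(T),1]$, the fundamental solution of $-\frac12h^2\,d^2/dx^2+\gamma$ is
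$$k_\gamma(x)=\frac1{h\sqrt{2\gamma}}\exp(-\sqrt{2\gamma}\,|x|/h).$$
Let $\sigma$ be the restriction of $N-Gf_0\,dx$ to $[-T,T]$, and let $z_\gamma=k_\gamma*\sigma$.

Let $\omega$ be the supremum of $|\sigma(A)|$ over intervals $A$ of length at most $h$. Bernstein's inequality, applied on a grid of mesh $1/n$, gives $\omega=O_P((h\ln n/n)^{1/2})$. The distribution function $\Sigma$ of $\sigma$ satisfies $|\Sigma(x)-\Sigma(y)|\le\omega(1+|x-y|/h)$. Since $z_\gamma=k_\gamma'*\Sigma$ and $z_\gamma'=2h^{-2}(\gamma k_\gamma*\Sigma-\Sigma)$, we obtain
$$\sup_{\gamma,x}\{|z_\gamma(x)|+h|z_\gamma'(x)|\}=O_P\big(\{\ln n/(nh)\}^{1/2}\big).\tag{5.2}$$

**Lemma 5.2.** Under (A)–(C), for every $T_1<T$,
$$\|f-f_0\|_{T_1}+h\|f'\|_{T_1}=O_P(\epsilon_n),$$
$$\|B\|_{T_1}\le2\mathcal E+O_P(h\epsilon_n),\qquad\|q-G\|_{T_1}=O_P(\pi_n).$$

*Proof:* Theorem 4.1, (3.3) and the Glivenko–Cantelli theorem give $\|q-G\|_T\to0$. We may therefore assume $q\ge q_*=G(T)/2$ on $[0,T]$. Since $e=\frac12hrf'$, equation (3.6) reads $\mathcal Lf=N$, where
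$$\mathcal L\varphi=-\tfrac12h^2\varphi''+\tfrac12hr\varphi'+q\varphi.$$
We regard $\mathcal L$ as a linear operator with coefficient $|r|\le1$.

Let $T_1<T_2\le T$ and $\varphi(t)=f(t)-f_0(t)-z_1(t)-hf_0'(0)e^{-t/h}$. The jumps of $f'$ and $z_1'$ cancel, so $\varphi'$ is Lipschitz on $[0,T_2)$. Also $\varphi'(0)=0$. By (5.2), $|\mathcal L\varphi|\le M$ almost everywhere on $[0,T_2]$, where $M=C\|q-G\|_{T_2}+O_P(\epsilon_n)$. The function
$$\beta(t)=\frac M{q_*}+|\varphi(T_2)|\frac{\cosh(q_*t/h)}{\cosh(q_*T_2/h)}$$
satisfies $\mathcal L\beta\ge M$, $\beta'(0)=0$ and $\beta(T_2)\ge|\varphi(T_2)|$. By the maximum principle, $|\varphi|\le\beta$. As $\varphi(T_2)=O_P(1/h)$ by (3.5), we get $\|\varphi\|_{T_1}\le M/q_*+o_P(h)$.

The mean value theorem on intervals of length $h/2$ gives
$$h\|\varphi'\|_{T_1}\le4\|\varphi\|_{T_1}+\tfrac12h^2\|\varphi''\|_{T_1}.$$
Also $h^2|\varphi''|\le h|\varphi'|+2|\varphi|+2M$. Hence $h\|\varphi'\|_{T_1}\le10\|\varphi\|_{T_1}+2M$, and so
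$$\|f-f_0\|_{T_1}+h\|f'\|_{T_1}\le C\|q-G\|_{T_2}+O_P(\epsilon_n).\tag{5.3}$$

Taking $T_2=T$ shows that $h^2\|f'\|_{T_1}=o_P(h)$, so $\|B\|_{T_1}=O_P(\epsilon_n)$. By (3.8), $\|q-G\|_{T_1}=O_P(\epsilon_n)$ for every $T_1<T$. A second use of (5.3), with $T_2<T$, gives the first assertion. The other two follow from the definition of $B$ and from (3.8). ///

Define
$$a_1(t)=\int_0^t(w')^2-\tfrac12f_0'(t),\qquad a_2(t)=\frac1{4\sqrt2}\int_0^tG^{1/2}.$$

**Lemma 5.3.** Under (A)–(C), uniformly for $t$ in compact subsets of $(0,T)$,
$$f(t)=f_0(t)+z_{G(t)}(t)+O_P(\pi_n),\tag{5.4}$$
$$B(t)=h^2a_1(t)+\frac{a_2(t)}{nh}-\mathcal EF_0(t)+o_P(\theta_n+\mathcal E+n^{-1/2}).\tag{5.5}$$

*Proof:* Let $0\le x\le T_1<T_2<T$ and $\gamma=G(x)$. Since $f'(0)=0$, equation (3.6) holds on the whole line. It gives
$$f=z_\gamma+k_\gamma*\{\gamma f_0+(G-q)f_0+(\gamma-q)(f-f_0)-e\}+k_\gamma*\sigma_1,\tag{5.6}$$
where $\sigma_1$ is the part of $N-Gf_0\,dx$ outside $[-T,T]$.

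The expression in braces and $\sigma_1$ have bounded total mass in absolute value. Their parts outside $[-T_2,T_2]$ therefore contribute $O(e^{-c/h})$ to $f(x)$ and $f'(x)$. For $|y|\le T_2$, Lemma 5.2 bounds the last three terms in braces at $y$ by $O_P(\pi_n)+|y-x|\,O_P(\epsilon_n)$. Here we used $e=(hf')^2/(4f)$ and $\epsilon_n^2=O(\pi_n)$. These terms contribute $O_P(\pi_n)$ to both $f(x)$ and $hf'(x)$.

Away from the origin $\gamma k_\gamma*f_0=f_0+O(h^2)$, and (5.4) follows. Moreover, uniformly on $[0,T_1]$,
$$hf'(x)=hm(x)+W(x)+O_P(\pi_n),\tag{5.7}$$
where $m(x)=\gamma k_\gamma'*f_0(x)$ and $W(x)=hz_\gamma'(x)$. The function $m$ is nonrandom and bounded, and it tends to $f_0'$ uniformly away from the origin.

The variable $W(x)$ is the centered average of $n$ independent copies of
$$\chi_x=\Delta\,1\{X\le T\}\,h\{k_\gamma'(x-X)+k_\gamma'(x+X)\}.$$
We have $|\chi_x|\le2h^{-1}e^{-c|x-X|/h}$, and deaths have a bounded density. Thus
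$$E|\chi_x|^j\le Ch^{1-j}\quad(j\le4),\qquad E|\chi_x\chi_y|\le Ch^{-1}e^{-c|x-y|/h}.$$
Since $\int(hk_\gamma')^2=1/(h\sqrt{2\gamma})$, it follows that $nh\,EW(x)^2\to f_0(x)\{G(x)/2\}^{1/2}$ boundedly for $x>0$.

The covariance of $W(x)^2$ and $W(y)^2$ equals $2\,\mathrm{Cov}(W(x),W(y))^2$ plus a fourth cumulant which is $O((nh)^{-3})$. Therefore, for $t\le T_1$,
$$\mathrm{Var}\int_0^t\frac{W^2}{f_0}\le C\{h(nh)^{-2}+n^{-2}+(nh)^{-3}\}=o((nh)^{-2}).$$
Next, $\int_0^tmW/f_0$ is a centered average of bounded variables. So $h\int_0^tmW/f_0=O_P(hn^{-1/2})=o_P(\theta_n)$. Finally, $\pi_n=o(\theta_n^{1/2})$. Inserting (5.7) in $e=(hf')^2/(4f)$ now gives
$$\int_0^te=h^2\int_0^t(w')^2+\frac{a_2(t)}{nh}+o_P(\theta_n).$$
By monotonicity in $t$, this is uniform on $[0,T_1]$.

By (5.2) and (5.7), away from the origin,
$$h^2f'=h^2f_0'+o_P(\theta_n)+O_P((h\ln n/n)^{1/2}).$$
The last term is $o_P(n^{-1/2})$ when $h\le n^{-1/5}$ and $o_P(h^2)$ otherwise. Since $\|S-S_0\|_T\to0$, (5.5) follows. ///

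**Theorem 5.4.** Under (A)–(C), uniformly on compact subsets of $(0,T)$,
$$f-f_0=O_P\big(h^2+\{\ln n/(nh)\}^{1/2}\big).\tag{5.8}$$
If also $nh^5\to c_0\in[0,\infty)$, then for each $t\in(0,T)$,
$$\sqrt{nh}\,\{f(t)-f_0(t)\}\ \xrightarrow{d}\ \mathcal N\Big(\sqrt{c_0}\,b(t),\ \frac{f_0(t)}{\sqrt{8G(t)}}\Big),$$
where
$$b(t)=\frac{w(t)w''(t)+I_*f_0(t)}{G(t)}-f_0(t)\int_0^t\frac{a_1-I_*F_0}{S_0}\,d(1/G).$$

*Proof:* The bound (5.8) follows from (5.2) and (5.4). Let $\gamma=G(t)$. Since $\int k_\gamma^2=(2\gamma)^{-3/2}/h$ and $nh\to\infty$, Lindeberg's theorem shows that $\sqrt{nh}\,z_\gamma(t)$ is asymptotically normal with mean zero and the stated variance. If $c_0=0$, then $\pi_n=o((nh)^{-1/2})$, and (5.4) finishes the proof.

Let $c_0>0$. Then $h\asymp n^{-1/5}$, $V_n=o(h^2)$ and $\pi_n=O(h^2)$. We evaluate the terms of (5.6) at $t$ up to $o_P(h^2)$. Taylor's formula gives
$$\gamma k_\gamma*f_0(t)=f_0(t)+\frac{h^2f_0''(t)}{2\gamma}+o(h^2).$$
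By (5.2) and (5.7), $f'\to f_0'$ in probability, uniformly near $t$. Hence
$$k_\gamma*e(t)=h^2w'(t)^2/\gamma+o_P(h^2).$$
By (5.8), the term $(\gamma-q)(f-f_0)$ contributes $O_P(h^3\sqrt{\ln n})=o_P(h^2)$.

Lemma 5.1 gives $\mathcal E/h^2\to I_*$. By Lemmas 5.2 and 5.3, $\|B\|_{T_1}/h^2$ is bounded in probability for $T_1<T$, and $B/h^2\to a_1-I_*F_0$ uniformly on compact subsets of $(0,T)$. As $1/\tilde G$ is monotone and tends uniformly to the continuous function $1/G$, equation (3.8) yields
$$\frac{G(x)-q(x)}{h^2}\to I_*-G(x)\int_0^x\frac{a_1-I_*F_0}{S_0}\,d(1/G)$$
in probability, uniformly near $t$. Adding the terms and using $\frac12f_0''-(w')^2=ww''$, we obtain
$$f(t)=f_0(t)+z_\gamma(t)+h^2b(t)+o_P(h^2).\qquad///$$

The choice $\alpha\asymp n^{3/5}$ gives the rate $n^{-2/5}$. The effective bandwidth $h/\sqrt{2G(t)}$ widens as censoring accumulates, so the variance is proportional to $G^{-1/2}$. For a fixed-bandwidth kernel smoother of $\tilde S$ it is proportional to $G^{-1}$. For exponential lifetimes with rate $\lambda$, the bias reduces to $b=\lambda^2f_0/2$, which does not involve $G$.

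**Theorem 5.5.** Assume (A)–(C), and let $0<T_1<T$. Then
$$\|S-\tilde S\|_{T_1}=O_P\big(h^2+V_n+(h\ln n/n)^{1/2}\big).\tag{5.9}$$
Consider the statements
$$\sqrt n\,\|S-\tilde S\|_{T_1}\to0\ \text{ in probability},\tag{5.10}$$
$$\alpha\to\infty\quad\text{and}\quad\alpha/\sqrt n\to0.\tag{5.11}$$

(i) If $X$ is bounded, then (5.11) implies (5.10). If only $EX^2<\infty$, then (5.10) holds for some sequence $\alpha_n$.

(ii) If neither $a_1$ nor $a_2$ is a constant multiple of $F_0$ on $(0,T_1]$, then (5.10) implies (5.11).

*Proof:* The bound (5.9) follows from (3.9) and Lemmas 5.1 and 5.2. Condition (5.11) says exactly that $\sqrt n\,\theta_n\to0$. If $X$ is bounded, then $V_n=O(\theta_n)$, which gives the first part of (i). If $EX^2<\infty$, then $V_n=o((nh)^{-2/3})$, and it suffices to take $h=\delta_nn^{-1/4}$ with $\delta_n\to0$ slowly enough.

For (ii), (5.10) and (3.9) give $\|B\|_{T_1}=o_P(n^{-1/2})$. Suppose that $\theta_n\ge cn^{-1/2}$ along a subsequence. Since $\min\{h^2,1/(nh)\}\le n^{-2/3}$, one of the two terms of $\theta_n$ is $o(\theta_n)$ along a further subsequence. By (5.5), with $j=1$ or $j=2$,
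$$\theta_na_j(t)-\mathcal EF_0(t)=o_P(\theta_n+\mathcal E),\qquad0<t\le T_1.$$
Choose two values of $t$ at which $a_j/F_0$ differs, and solve the two linear equations for $\theta_n$ and $\mathcal E$. This gives $\theta_n+\mathcal E=o_P(\theta_n+\mathcal E)$, a contradiction. ///

The first case excluded in (ii) occurs only if $f_0'(0)=0$ and $w''/w$ is constant on $[0,T_1]$. The second occurs only if $f_0$ is proportional to $G^{1/2}$ there. Under (5.10), the process $\sqrt n(S-S_0)$ has the same Gaussian limit on $[0,T_1]$ as the Kaplan–Meier process.

## 6. CONCLUSION

Deaths and losses enter the first Good–Gaskins estimator differently. A death produces a corner in the root density, while a loss lowers the rate of the spline. The resulting equation is Efron's self-consistency equation with an explicit defect, and the large-sample theory rests on estimating that defect.

Under random censorship, weighted $L^1$ consistency holds exactly when $n^{-1}\ll\alpha\ll n$. Under (A)–(C), the pointwise rate $n^{-2/5}$ is reached at $\alpha\asymp n^{3/5}$. Under the same conditions, for bounded observed times and outside the two degenerate cases, equivalence with the Kaplan–Meier estimator holds exactly when $1\ll\alpha\ll n^{1/2}$. In that setting a fixed $\alpha$ gives consistency but not equivalence, and so does $\alpha\asymp n^{3/5}$.

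The limiting distribution at the origin and near $\tau$ has not been determined here, nor has the exact range for equivalence when the observed times are unbounded.
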